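# On Explicit Multiplier Rules for Efficient and Properly Efficient Solutions of Semidefinite Linear Fractional Vector Optimization Problems

Claude

*Autonomous unpublished manuscript*

We study the minimization of $p$ linear fractional functions, with positive denominators, over a spectrahedron. Kim and Lee characterized the efficient solutions by sequences of multipliers. They did the same for the properly efficient solutions when the ratios of the denominators are bounded. We strengthen both theorems. For an efficient solution, the sequence of weights can be replaced by a sum of at most $p$ rational powers of one parameter, with no loss in its order of growth. For proper efficiency we remove the boundedness assumption and obtain necessary and sufficient multiplier rules that need no constraint qualification. Borwein's notion requires one constant weight vector for each objective, with a support determined by the denominators. Geoffrion's notion requires, in addition, one sum of at most $p$ powers for each objective. Both bounds $p$ are attained. For polyhedral feasible sets we determine exactly which efficient solutions are properly efficient. We also prove strong duality at every efficient solution.

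**Keywords:** Semidefinite linear fractional vector optimization, efficient solutions, properly efficient solutions, sequential optimality conditions, unbounded feasible set, duality.

**2010 Mathematics Subject Classification:** 90C22, 90C29, 90C32, 90C46.

## 1. Introduction and preliminaries

Sequences of multipliers characterize optimality in convex programming even when every constraint qualification fails, as shown by Jeyakumar, Lee and Dinh [11]. Kim and Lee [14] applied this idea to the semidefinite linear fractional vector optimization problem (FVP). Their Theorem 2.2 characterizes efficient solutions by unspecified sequences of weights and multipliers. Their results on proper efficiency, including an Isermann-type theorem and strong duality, require Assumption (C): all ratios of denominators are bounded on the feasible set. A boundedness condition of this kind goes back to Chew and Choo [4]. Related sequential conditions are given in [13, 18].

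Without Assumption (C), proper efficiency is delicate even on a polyhedron. Choo [5] showed that all efficient solutions are properly efficient if the polyhedron is bounded. For unbounded polyhedra, Huong, Yao and Yen [8] and Huong and Yen [9] gave sufficient conditions. We know of no earlier multiplier rule that is both necessary and sufficient in that case.

This paper contains the following results. Unless stated otherwise, they assume only that the denominators are positive on the feasible set.

- Theorem 2.2 replaces the sequences in [14, Theorem 2.2] by finite sums of powers. The weights need at most $p$ terms, whatever the size of the matrices and the number of constraints. Rational power bounds satisfied by any sequence of multipliers are preserved, coordinate by coordinate.
- Theorems 2.7 and 2.8 characterize proper efficiency in the senses of Borwein and Geoffrion without Assumption (C). The weights are described by finitely many parameters, while the multipliers of the constraints remain sequences, as in [14]. A new rule is necessary here, because the rule of [14] is valid for all numerators only under Assumption (C) (Proposition 2.4).
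- Theorem 2.9 gives exact versions of Isermann's theorem [10]. For Borwein's notion it assumes polyhedrality or a closedness condition, and for Geoffrion's notion it assumes polyhedrality.

Examples 2.3 and 2.10 show that $p$ terms may be needed in Theorems 2.2 and 2.8. Section 3 treats duality.

Several ingredients are borrowed. The link between proper efficiency and a perturbation function is due to Benson and Morin [1]. Parametric Lagrangians for fractional programs appear in Crouzeix, Ferland and Schaible [6]. Finite certificates are known from lexicographic scalarization [17] and from facial reduction [15, 16, 19], and worst-case rates can be derived from Sturm's error bound [21]. Our finite sums are obtained differently, by averaging a given curve of multipliers with a Vandermonde system as in Richardson extrapolation. This is why they keep the rate of the particular problem.

Let $S^n$ be the space of real symmetric $n\times n$ matrices, $S^n_+$ its positive semidefinite cone, and $I$ the identity. Inequalities between vectors are componentwise, and $e_i$ is the $i$-th unit vector. Given $A_j\in S^n$ and $b_j\in\mathbb R$, put
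$$\triangle=\{X\in S^n_+ \mid \mathrm{Tr}(A_jX)=b_j,\ j=1,\dots,m\}.$$
We assume $\triangle\neq\emptyset$ and write $0^+\triangle$ for its recession cone. The first lemma is the known sequential Farkas lemma.

**Lemma 1.1.** (cf. [11]) *An affine function $h(X)=\mathrm{Tr}(HX)+\gamma$ is nonnegative on $\triangle$ if and only if there exist $\mu^l\in\mathbb R^m$ and $V^l\in S^n_+$ such that*
$$H+\lim_{l\to\infty}\Big[\sum_{j=1}^m\mu_j^lA_j-V^l\Big]=0,\qquad \limsup_{l\to\infty}\sum_{j=1}^m\mu^l_jb_j\le\gamma. \tag{1}$$

*Proof.* Sufficiency follows by taking the inner product with $X\in\triangle$. If no such sequences exist, then $(H,\gamma)$ lies outside the closure of the convex cone
$$\Big\{\Big(V-\sum_j\mu_jA_j,\ \sum_j\mu_jb_j+r\Big)\ \Big|\ V\succeq0,\ \mu\in\mathbb R^m,\ r\ge0\Big\}.$$
Separation gives $Y\succeq0$ and $\sigma\ge0$ with $\mathrm{Tr}(A_jY)=\sigma b_j$ for all $j$ and $\mathrm{Tr}(HY)+\sigma\gamma<0$. For $X_0\in\triangle$ and large $k$, the point $(X_0+kY)/(1+k\sigma)$ belongs to $\triangle$, and $h$ is negative there. □

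The next lemma is the Lagrange multiplier theorem under Slater's condition.

**Lemma 1.2.** (see [20, Theorem 21.1]) *Let $\Omega$ be convex and let $h,h_1,\dots,h_p$ be affine. Suppose that $h_1,\dots,h_p$ are all negative at some point of $\Omega$. Then $h\ge0$ on $\{X\in\Omega\mid h_j(X)\le0,\ j=1,\dots,p\}$ if and only if $h+\sum_jy_jh_j\ge0$ on $\Omega$ for some $y\in\mathbb R^p_+$.*

We use the following facts from semialgebraic geometry [2, 7].

- A set defined by a first-order formula in polynomial inequalities is semialgebraic.
- If the projection of a semialgebraic set $\Gamma\subset\mathbb R\times\mathbb R^d$ to $\mathbb R$ is unbounded above, then $\Gamma$ contains the graph of a semialgebraic map on some interval $(t_0,\infty)$.
- A semialgebraic function on $(t_0,\infty)$ is either eventually zero or asymptotic to $ct^a$ as $t\to\infty$, with $c\ne0$ and $a\in\mathbb Q$. We call $a$ its *degree*.

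A *power sum with $r$ terms* is a map $t\mapsto\sum_{k=1}^rt^{a_k}v^k$ with distinct rational exponents $a_k$ and nonzero vectors $v^k$.

**Lemma 1.3.** *Let $\zeta:(t_0,\infty)\to\mathbb R^d$ be semialgebraic and not eventually zero, and let $1\le p\le d$. There exist a power sum $P$ with at most $d$ terms, whose first $p$ coordinates together have at most $p$ terms, and numbers $s_1,\dots,s_r\in[3,4]$ such that, for all large $t$,*
$$P(t)=\sum_{h=1}^r\pi_h(t)\,\zeta(s_ht)\quad\text{with}\quad \pi_h(t)>0,\quad 1\le\sum_{h=1}^r\pi_h(t)\le3.$$

*Proof.* Let $U$ be the real vector space spanned by the germs at $\infty$ of the coordinates of $\zeta$. Let $U'$ be the subspace spanned by the first $p$ of them. For each degree $a$ that occurs in $U$, choose one germ in $U$ asymptotic to $t^a$, and choose it in $U'$ if that degree occurs in $U'$.

Germs of different degrees are linearly independent. So we obtain finitely many germs $\varphi_1,\dots,\varphi_r$, with $r\le d$ and distinct degrees $a_1,\dots,a_r$. Successive cancellation of leading terms shows that they span $U$ and that those in $U'$ span $U'$. Hence $\zeta=\sum_k\varphi_kv^k$ for large $t$, and at most $p$ of the vectors $v^k$ have a nonzero entry among their first $p$ coordinates.

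Take distinct $s_1,\dots,s_r\in[3,4]$. The matrix $(s_h^{a_k})$ is nonsingular, because a nontrivial combination of $r$ distinct powers has at most $r-1$ positive zeros. Put $c_k=\frac2r\sum_hs_h^{a_k}$ and consider the linear system
$$\sum_{h=1}^r\pi_h\,t^{-a_k}\varphi_k(s_ht)=c_k,\qquad k=1,\dots,r.$$
Its matrix tends to $(s_h^{a_k})$ as $t\to\infty$. For large $t$ it therefore has a unique solution, and $\pi_h(t)\to2/r$. Now $P(t)=\sum_kc_kt^{a_k}v^k$ has the required properties. □

## 2. Efficient solutions

For $C_i,D_i\in S^n$ and $\alpha_i,\beta_i\in\mathbb R$, put
$$g_i(X)=\mathrm{Tr}(D_iX)+\beta_i,\qquad q_i(X)=\frac{\mathrm{Tr}(C_iX)+\alpha_i}{g_i(X)},\qquad i=1,\dots,p.$$
Throughout, $g_i>0$ on $\triangle$. The problem is
$$\text{(FVP)}\qquad\text{Minimize } q(X)=(q_1(X),\dots,q_p(X))\quad\text{subject to } X\in\triangle.$$

**Definition 2.1.** Let $\bar X\in\triangle$.

1. $\bar X$ is *efficient* if no $X\in\triangle$ satisfies $q(X)\le q(\bar X)$ and $q(X)\ne q(\bar X)$.
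2. $\bar X$ is *properly efficient* (in the sense of Geoffrion) if it is efficient and there is $M>0$ with the following property. Whenever $X\in\triangle$ and $q_i(X)<q_i(\bar X)$, some $j$ satisfies $q_i(\bar X)-q_i(X)\le M(q_j(X)-q_j(\bar X))$.
3. $\bar X$ is *Borwein properly efficient* [3] if it is efficient and the contingent cone of $q(\triangle)+\mathbb R^p_+$ at $q(\bar X)$ meets $-\mathbb R^p_+$ only at $0$.

Fix $\bar X\in\triangle$. Put $G_i=C_i-q_i(\bar X)D_i$ and
$$f_i(X)=\mathrm{Tr}\big(G_i(X-\bar X)\big)=g_i(X)\big(q_i(X)-q_i(\bar X)\big),\qquad L(z,\mu)=\sum_{i=1}^pz_iG_i+\sum_{j=1}^m\mu_jA_j.$$
Then $\sum_iz_if_i(X)=\mathrm{Tr}(L(z,\mu)(X-\bar X))$ for $X\in\triangle$.

Let $\lambda\in\mathbb R^p$ have positive entries. By [14, Theorem 2.2], $\bar X$ is efficient if and only if there exist $z^l\ge\lambda$, $\mu^l\in\mathbb R^m$ and $V^l\succeq0$ with
$$L(z^l,\mu^l)-V^l\to0,\qquad \mathrm{Tr}(V^l\bar X)\to0. \tag{2}$$
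To measure the error in (2), we use, for $t>0$, the system
$$(\mathrm E_t)\qquad z\ge\lambda,\qquad L(z,\mu)+t^{-1}I\succeq0,\qquad \mathrm{Tr}(L(z,\mu)\bar X)\le t^{-1}.$$
Sequences satisfying (2) solve each fixed $(\mathrm E_t)$ for large $l$. Conversely, solutions of $(\mathrm E_{t_l})$ with $t_l\to\infty$ satisfy (2) with $V^l=L(z^l,\mu^l)+t_l^{-1}I$.

**Theorem 2.2.** *Let $\bar X\in\triangle$ and let $\lambda\in\mathbb R^p$ have positive entries. The following are equivalent:*

(i) *$\bar X$ is an efficient solution of* (FVP);

(ii) *there is a power sum $(z(t),\mu(t))$ with at most $p+m$ terms, in which $z(t)$ has at most $p$ terms, that solves $(\mathrm E_t)$ for all large $t$.*

*Moreover, let $\zeta^l=(z^l,\mu^l)$ solve $(\mathrm E_{t_l})$ with $t_l\to\infty$. Suppose that $\zeta_k^l=O(t_l^{\rho_k})$ with $\rho_k\in\mathbb Q$ for all $k$ in some set of coordinates. Then the power sum in* (ii) *can be chosen so that its $k$-th coordinate is $O(t^{\rho_k})$ for all these $k$.*

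*Proof.* (ii) ⇒ (i): For $X\in\triangle$ and large $t$,
$$\sum_iz_i(t)f_i(X)\ge-t^{-1}(1+\mathrm{Tr}X).$$
If $q(X)\le q(\bar X)$ and $q(X)\ne q(\bar X)$, the left side is at most the negative constant $\sum_i\lambda_if_i(X)$. This is impossible for large $t$.

(i) ⇒ (ii) and the last assertion: By (2), the system $(\mathrm E_t)$ is solvable for every $t>0$. Let $\Gamma$ be the set of pairs $(t,\zeta)$ such that $\zeta$ solves $(\mathrm E_t)$. If bounds are prescribed, require also $|\zeta_k|\le Kt^{\rho_k}$, where $K$ is a constant valid for the given sequence.

The set $\Gamma$ is semialgebraic and its projection to the $t$-axis is unbounded above. So it contains the graph of a semialgebraic map $\zeta(t)$. Let $(z(t),\mu(t))$ be the power sum given by Lemma 1.3. Since $\sum_h\pi_h\ge1$, we have $z(t)\ge\lambda$. Since $\sum_h\pi_h/(s_ht)\le1/t$, the other two inequalities of $(\mathrm E_t)$ hold as well. Finally, $\sum_h\pi_h(t)\zeta_k(s_ht)=O(t^{\rho_k})$. □

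The least norm of a solution of $(\mathrm E_t)$ is a positive semialgebraic function of $t$, so it has a rational degree. The power sum in (ii) can therefore be chosen with the least possible order of growth.

**Example 2.3.** We show that $z(t)$ may need $p$ terms. Let $n=p\ge2$, index rows by $0,\dots,p-1$, and take $\triangle=\{X\succeq0\mid x_{00}=1\}$. Let all denominators be $1$, and let
$$q_1=2x_{01},\qquad q_j=2x_{0j}+x_{j-1,j-1}\quad(1<j<p),\qquad q_p=x_{p-1,p-1}.$$
Let $\bar X=\mathrm{diag}(1,0,\dots,0)$. If $q(X)\le0$, then the rows $p-1,p-2,\dots,1$ of $X$ vanish in turn. Hence $\bar X$ is efficient.

In $(\mathrm E_t)$ we have $\mu\le1/t$, and the principal minors on the rows $0,j$ give
$$z_j^2\le\frac2t\Big(z_{j+1}+\frac1t\Big),\qquad j=1,\dots,p-1.$$
As $z_j\ge\lambda_j>0$, it follows that $z_{j+1}/z_j\to\infty$. The coordinates of $z(t)$ thus have $p$ different degrees. □

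We turn to proper efficiency. The hypothesis used in [14] is the following.

**Assumption (C):** every ratio $g_j/g_i$ is bounded above on $\triangle$.

Under this assumption, [14, Proposition 2.5 and Theorem 2.6] show that $\bar X$ is properly efficient if and only if
$$\sum_{j=1}^p\lambda_jf_j\ge0\ \text{ on }\triangle\quad\text{for some }\lambda_1,\dots,\lambda_p>0, \tag{3}$$
and they express (3) by sequences. No weaker hypothesis on the denominators can support this rule.

**Proposition 2.4.** *If Assumption* (C) *fails, then for every $\bar X\in\triangle$ there are numerators for which $\bar X$ satisfies* (3) *but is not properly efficient.*

*Proof.* Let $g_j/g_i$ be unbounded, and put $c=g_j(\bar X)/g_i(\bar X)$ and $h=g_j-cg_i$. Take $-h$ as the $i$-th numerator, $h$ as the $j$-th, and $0$ for the others. Then $q(\bar X)=0$ and $\sum_kf_k=0$. The objective $q_i=c-g_j/g_i$ is unbounded below, whereas every other objective is less than $1$ on $\triangle$. □

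For $\delta>0$ define
$$\triangle_\delta=\{X\in\triangle\mid f_j(X)\le\delta g_j(X),\ j=1,\dots,p\},\qquad T_i(\delta)=\sup_{X\in\triangle_\delta}\big(q_i(\bar X)-q_i(X)\big).$$
Thus $T_i(\delta)\in[0,\infty]$ is the supremum of the gains in the $i$-th objective when no objective loses more than $\delta$. It is nondecreasing in $\delta$.

**Lemma 2.5.** (1) *$\bar X$ is Borwein properly efficient if and only if $T_i(\delta)=O(\delta)$ as $\delta\downarrow0$ for every $i$.*

(2) *$\bar X$ is properly efficient if and only if $T_i(\delta)=O(\delta)$ both as $\delta\downarrow0$ and as $\delta\to\infty$ for every $i$.*

*Proof.* If $T_i(\delta)\to0$ as $\delta\downarrow0$ for every $i$, then $\bar X$ is efficient.

(1) Let $d\le0$, with $d_i<0$, belong to the contingent cone. Then $q(X_k)\le q(\bar X)+\tau_kd^k$ for some $X_k\in\triangle$, $\tau_k\downarrow0$ and $d^k\to d$. Put $\delta_k=\tau_k\|d^k-d\|_\infty+\tau_k^2$. Then $X_k\in\triangle_{\delta_k}$ and $T_i(\delta_k)\ge-\tau_kd^k_i$, so $T_i(\delta_k)/\delta_k\to\infty$.

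Conversely, suppose that $\delta_k\downarrow0$ and $T_i(\delta_k)/\delta_k\to\infty$. Put $\tau_k=\min\{T_i(\delta_k)/2,\sqrt{\delta_k}\}$. Then
$$q(\bar X)-\tau_ke_i+\delta_k(1,\dots,1)\in q(\triangle)+\mathbb R^p_+,$$
with $\tau_k\to0$ and $\delta_k/\tau_k\to0$. Hence $-e_i$ belongs to the contingent cone.

(2) By monotonicity, the two estimates together are equivalent to the existence of $M$ with $T_i(\delta)\le M\delta$ for all $\delta>0$. Definition 2.1(2) implies this bound. For the converse, let $q_i(X)<q_i(\bar X)$ and apply the bound with $\delta=\max_j(q_j(X)-q_j(\bar X))$, which is positive by efficiency. □

The following index sets take the place of Assumption (C):
$$J_i=\{j\mid g_j/g_i\text{ is bounded above on }\triangle_\delta\text{ for some }\delta>0\}.$$
Clearly $i\in J_i$. Also $J_k\subset J_i$ for $k\in J_i$, because $g_j/g_i=(g_j/g_k)(g_k/g_i)$ and the sets $\triangle_\delta$ are nested.

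**Proposition 2.6.** *Fix $i\in\{1,\dots,p\}$.*

(1) *For $\delta>0$ and $\tau\ge0$, we have $T_i(\delta)\le\tau$ if and only if some $y\in\mathbb R^p_+$ satisfies*
$$f_i+\tau g_i+\sum_{j=1}^py_j(f_j-\delta g_j)\ge0\quad\text{on }\triangle. \tag{4}$$
*Every such $y$ vanishes outside $J_i$ and satisfies $\delta\sum_jy_jg_j(\bar X)\le\tau g_i(\bar X)$.*

(2) *$J_i$ is the largest set $J$ for which there exist $M>0$ and $u_j\ge0$ $(j\in J)$ with*
$$\sum_{j\in J}g_j\le Mg_i+\sum_{j\in J}u_jf_j\quad\text{on }\triangle. \tag{5}$$

*Proof.* (1) The inequality $T_i(\delta)\le\tau$ means that $f_i+\tau g_i\ge0$ on $\triangle_\delta$. All the functions $f_j-\delta g_j$ are negative at $\bar X$, so Lemma 1.2 gives the equivalence. On $\triangle_{\delta/2}$, inequality (4) implies
$$\frac\delta2\sum_jy_jg_j\le\Big(\tau+\frac\delta2\Big)g_i.$$
Hence $y_j>0$ forces $j\in J_i$. The last estimate is (4) evaluated at $\bar X$.

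(2) If (5) holds and $\delta u_j\le1/2$ for all $j\in J$, then
$$\sum_{j\in J}g_j\le2Mg_i\quad\text{on }\triangle_\delta. \tag{6}$$
So $J\subset J_i$. Conversely, choose $\delta,M>0$ with $\sum_{j\in J_i}g_j\le Mg_i$ on $\triangle_\delta$. Lemma 1.2 gives $u\in\mathbb R^p_+$ with
$$\sum_{j\in J_i}g_j+\delta\sum_{j=1}^pu_jg_j\le Mg_i+\sum_{j=1}^pu_jf_j\quad\text{on }\triangle.$$
On $\triangle_{\delta/2}$ this yields $\frac\delta2\sum_ju_jg_j\le Mg_i$, so $u$ vanishes outside $J_i$. Dropping the second sum on the left gives (5) for $J=J_i$. □

**Theorem 2.7.** *Let $\bar X\in\triangle$. The following are equivalent:*

(i) *$\bar X$ is a Borwein properly efficient solution of* (FVP);

(ii) *for each $i$ there exist $\lambda_j>0$ $(j\in J_i)$ such that $\sum_{j\in J_i}\lambda_jf_j\ge0$ on $\triangle$;*

(iii) *for each $i$ there exist a set $J\ni i$ and numbers $M>0$, $\lambda_j>0$, $u_j\ge0$ $(j\in J)$ such that the following two affine functions are nonnegative on $\triangle$:*
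$$\text{(a)}\quad\sum_{j\in J}\lambda_jf_j,\qquad\qquad\text{(b)}\quad Mg_i-\sum_{j\in J}g_j+\sum_{j\in J}u_jf_j.$$

*Proof.* (i) ⇒ (ii): Fix $k$. By Lemma 2.5, $T_k(\delta)\le M\delta$ for small $\delta$ and some $M$. Proposition 2.6(1), with $\tau=M\delta$, gives vectors $y(\delta)\ge0$ that vanish outside $J_k$ and stay bounded as $\delta\downarrow0$. Let $y^k$ be a cluster point. Passing to the limit in (4) at each point of $\triangle$, we get
$$f_k+\sum_{j\in J_k}y^k_jf_j\ge0\quad\text{on }\triangle.$$
Add these inequalities over $k\in J_i$. Since $J_k\subset J_i$, the result is (ii).

(ii) ⇒ (iii): Take $J=J_i$ and use Proposition 2.6(2).

(iii) ⇒ (i): For small $\delta$, (a) and (6) give on $\triangle_\delta$
$$-\lambda_if_i\le\delta\sum_{j\in J\setminus\{i\}}\lambda_jg_j\le2M\delta\,\big(\max_{j\in J}\lambda_j\big)\,g_i.$$
Thus $T_i(\delta)=O(\delta)$ as $\delta\downarrow0$, and Lemma 2.5 applies. □

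We can now characterize proper efficiency without Assumption (C).

**Theorem 2.8.** *Let $\bar X\in\triangle$. The following are equivalent:*

(i) *$\bar X$ is a properly efficient solution of* (FVP);

(ii) *for each $i$ there exist $J,M,\lambda,u$ as in Theorem* 2.7(iii) *and a map*
$$z(t)=z^0+\sum_{k=1}^{p-1}t^{-a_k}z^k,\qquad z^k\in\mathbb R^p,\quad 0<a_k\in\mathbb Q,$$
*such that, for all large $t$, we have $z(t)\ge e_i$ and the affine function*
$$\text{(c)}\quad Mt\,g_i+\sum_{j=1}^pz_j(t)(f_j-t\,g_j)$$
*is nonnegative on $\triangle$;*

(iii) *statement* (ii) *holds with the nonnegativity of each function* (a), (b), (c), *written as $\mathrm{Tr}(HX)+\gamma$, replaced by the existence of sequences $\mu^l\in\mathbb R^m$ and $V^l\in S^n_+$ satisfying* (1). *For* (c), *the sequences may depend on $t$.*

*Proof.* Lemma 1.1 gives (ii) ⇔ (iii). Increasing $M$ preserves the nonnegativity of (b) and (c). By Lemma 2.5 and Theorem 2.7, it therefore suffices to prove the following claim: $T_i(t)=O(t)$ as $t\to\infty$ if and only if there exist $M$ and $z(t)$ with the properties required for (c).

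Suppose that they exist. On $\triangle_t$ every $f_j-tg_j$ is nonpositive, and $z(t)\ge e_i$. Hence $Mtg_i+f_i-tg_i\ge0$ there, which gives $T_i(t)\le(M-1)t$.

Conversely, let $T_i(t)\le M_0t$ for large $t$, and put $M_1=M_0+1$. By Proposition 2.6(1), for each large $t$ the vector $\zeta=e_i+y$ satisfies
$$\zeta\ge e_i,\qquad M_1t\,g_i+\sum_j\zeta_j(f_j-tg_j)\ge0\ \text{ on }\triangle. \tag{7}$$
The pairs $(t,\zeta)$ satisfying (7) form a semialgebraic set. We may thus choose $\zeta=\zeta(t)$ semialgebraic. Let $s\in[3,4]$. Since $\zeta\ge0$ and $g_j>0$, condition (7) at the parameter $st$ implies
$$4M_1t\,g_i+\sum_j\zeta_j(st)(f_j-tg_j)\ge0\quad\text{on }\triangle.$$
Apply Lemma 1.3 with $d=p$, and combine these inequalities with the coefficients $\pi_h(t)$. We obtain a power sum $z(t)\ge e_i$ with at most $p$ terms for which (c) is nonnegative with $M=12M_1$.

Evaluation of (c) at $\bar X$ gives $\sum_jz_j(t)g_j(\bar X)\le Mg_i(\bar X)$. So $z(t)$ is bounded and has no positive exponent. Since $z_i(t)\ge1$, the exponent $0$ occurs. Hence $z(t)$ has the stated form, with some $z^k$ possibly zero. □

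Under Assumption (C), every $J_i$ equals $\{1,\dots,p\}$. Then (b) holds with $u=0$, and (c) follows from (a) with the constant vector $z=\lambda/\lambda_i$ and a large $M$. In this case the two notions of proper efficiency coincide, and Theorem 2.8 reduces to the rule (3) of [14].

For the versions of Isermann's theorem, let
$$N_i=\{j\mid g_j/g_i\text{ is bounded above on }\triangle\}.$$
For $J\subset\{1,\dots,p\}$, let $\Lambda(J)$ be the cone of all pairs
$$\big(L(y,\mu)-V,\ \mathrm{Tr}(L(y,\mu)\bar X)+r\big),$$
where $y\ge0$ vanishes outside $J$, $\mu\in\mathbb R^m$, $V\succeq0$ and $r\ge0$. The cone assumed closed in [14, Theorem 2.7] is $\Lambda(\{1,\dots,p\})$. That theorem is therefore the special case of part (1) below in which Assumption (C) holds.

**Theorem 2.9.** *Let $\bar X\in\triangle$.*

(1) *Suppose that $\triangle$ is polyhedral or that every $\Lambda(J_i)$ is closed. Then $\bar X$ is Borwein properly efficient if and only if, for each $i$, it is efficient for the problem of minimizing $(q_j)_{j\in J_i}$ over $\triangle$.*

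(2) *Suppose that $\triangle$ is polyhedral. Then $\bar X$ is properly efficient if and only if it is efficient for each of these $p$ problems and there are no $i$ and $H\in0^+\triangle$ with*
$$\mathrm{Tr}(D_iH)=0,\qquad \mathrm{Tr}(C_iH)<0,\qquad \mathrm{Tr}(C_jH)\le0\ \ (j\in N_i). \tag{8}$$

*Proof.* (1) Necessity follows from Theorem 2.7(ii). For sufficiency, suppose that $\bar X$ is efficient for $(q_j)_{j\in J_i}$. It is then efficient for the affine objectives $(f_j)_{j\in J_i}$, which have the same signs as $q_j-q_j(\bar X)$. If $\triangle$ is polyhedral, Isermann's theorem [10] states that such a point minimizes a combination of these objectives with positive weights. This is Theorem 2.7(ii).

Now let $\Lambda(J_i)$ be closed, and put $e=\sum_{j\in J_i}e_j$. Applying (2) to the objectives in $J_i$, with all $\lambda_j=1$, we find
$$-\big(L(e,0),\ \mathrm{Tr}(L(e,0)\bar X)\big)\in\mathrm{cl}\,\Lambda(J_i)=\Lambda(J_i).$$
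So there exist $\mu$ and $z\ge e$, vanishing outside $J_i$, with $L(z,\mu)\succeq0$ and $\mathrm{Tr}(L(z,\mu)\bar X)\le0$. Hence $\sum_{j\in J_i}z_jf_j\ge0$ on $\triangle$, and Theorem 2.7 applies again.

(2) Let $H\in0^+\triangle$. Positivity of the denominators gives $\mathrm{Tr}(D_jH)\ge0$ for all $j$. If $\mathrm{Tr}(D_iH)=0$, then $g_i$ is constant on the ray $\bar X+\mathbb R_+H$. For $j\in N_i$ it follows that $\mathrm{Tr}(D_jH)=0$, and so $\mathrm{Tr}(G_jH)=\mathrm{Tr}(C_jH)$.

Suppose that $\bar X$ is properly efficient. It is then Borwein properly efficient, so part (1) applies. Take $z(t)$ from Theorem 2.8. Dividing (c) by $t$ and letting $t\to\infty$ gives $\sum_jz^0_jg_j\le Mg_i$ on $\triangle$. Thus $z^0\ge e_i$ vanishes outside $N_i$.

If $\mathrm{Tr}(D_iH)=0$, the nonnegativity of (c) on the ray $\bar X+\mathbb R_+H$ gives $\sum_jz_j(t)\mathrm{Tr}(G_jH)\ge0$. In the limit,
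$$\sum_{j\in N_i}z^0_j\,\mathrm{Tr}(C_jH)\ge0,$$
which excludes (8).

Conversely, suppose that (8) has no solution. Then no $H\in0^+\triangle$ satisfies $\mathrm{Tr}(D_iH)\le0$, $\mathrm{Tr}(G_iH)<0$ and $\mathrm{Tr}(G_jH)\le0$ for all $j\in N_i$. By Farkas' lemma there exist $\eta\ge0$ and $z\ge e_i$, vanishing outside $N_i$, such that
$$\sum_jz_j\mathrm{Tr}(G_jH)+\eta\,\mathrm{Tr}(D_iH)\ge0\quad\text{for all }H\in0^+\triangle.$$
The set $\triangle$ is the sum of $0^+\triangle$ and a polytope on which $g_i>0$. After increasing $\eta$, we therefore have $\sum_jz_jf_j+\eta g_i\ge0$ on $\triangle$. Also $\sum_jz_jg_j\le Kg_i$ on $\triangle$ for some $K$. Hence (c) is nonnegative for $t\ge1$, with this constant $z$ and any $M\ge K+\eta$. Part (1) and Theorems 2.7 and 2.8 complete the proof. □

Constant vectors $z$ thus suffice on polyhedra. On spectrahedra all $p$ terms in Theorem 2.8 may be needed.

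**Example 2.10.** Let $p\ge2$. Use variables $w_{j,k}$, for $2\le j\le p$ and $0\le k\le j$, subject to
$$w_{j,0}=1,\qquad w_{j,1}-1\ge0,\qquad\begin{pmatrix}w_{j,k-1}&w_{j,k}\\ w_{j,k}&w_{j,k+1}\end{pmatrix}\succeq0\quad(1\le k<j).$$
Placing these blocks on the diagonal of $X$ describes a set of the form $\triangle$. All variables are positive, and $w_{j,k}/w_{j,k-1}$ is nondecreasing in $k$. Take
$$q_1=-\sum_{j=2}^pw_{j,1}\quad(\text{with }g_1=1),\qquad q_j=\frac{w_{j,j}}{w_{j,j-1}}\quad(2\le j\le p).$$
Then $\sum_jq_j\ge0$ on $\triangle$, with equality at the point $\bar X$ where all variables equal $1$. Hence $T_i(\delta)\le(p-1)\delta$, and $\bar X$ is properly efficient. Assumption (C) fails.

Let $z(t)\ge e_1$ be any map for which (c) is nonnegative with $i=1$. Evaluation at $\bar X$ gives $1\le z_1(t)\le M$. Fix $j\ge2$ and $x\ge1$. Evaluate (c) at the point where $w_{j,k}=x^k$ for all $k$ and the other variables equal $1$. For $t\ge2$ we obtain
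$$Mt-x+z_j(t)\,x^{j-1}(x-1-t)\ge0.$$
The choice $x=t/2$ gives $z_j(t)=O(t^{1-j})$. The choice $x=(M+1)t$ gives $z_j(t)\ge(M+1)^{-j}t^{1-j}$. The coordinates of $z(t)$ therefore have the $p$ different orders $1,t^{-1},\dots,t^{1-p}$. □

**Example 2.11.** The following problems show how the conditions can fail.

(1) Let $\triangle=S^2_+$, $q=(-x_{11},\,x_{11}/(1+x_{22}))$ and $\bar X=0$. Then $f_1+f_2=0$, so (3) holds. However, $J_1=\{1\}$ and $f_1$ takes negative values. By Theorem 2.7, $\bar X$ is not Borwein properly efficient.

(2) In [14, Example 2.4], $X=\mathrm{diag}(x_1,x_3)\succeq0$, $\bar X=I$ and
$$q=\Big(\frac{-x_1-1}{x_3+1},\ \frac{-x_3-1}{x_1+1}\Big).$$
Here $f_1+f_2=0$, $g_2=g_1+f_2$ and $g_1=g_2+f_1$. So (a) and (b) hold, and $\bar X$ is Borwein properly efficient. It is not properly efficient, because $N_1=\{1\}$ and $H=\mathrm{diag}(1,0)$ solves (8).

(3) Keep only the variables $w_k=w_{3,k}$ of Example 2.10, with their constraints. Let $q=(-w_2,\,w_3/w_2)$, and let $\bar X$ be the point where all variables equal $1$. Then $T_1(\delta)=(1+\delta)^2-1$ and $T_2(\delta)=0$. So $\bar X$ is Borwein properly efficient but not properly efficient. Every recession direction has $w_1=w_2=0$ and $w_3\ge0$, so (8) has no solution. Polyhedrality therefore cannot be dropped from Theorem 2.9(2). □

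**Remark 2.12.** The proof of Theorem 2.7 uses only the convexity of $\triangle$. The equivalence (i) ⇔ (ii) in Theorem 2.8 holds on every convex semialgebraic set. It holds on every convex set if $z(t)$ is allowed to be an arbitrary map. The polyhedral statements in Theorem 2.9 hold on any polyhedron, so they cover the setting of [8, 9].

The estimate $T_i(t)=O(t)$ as $t\to\infty$ does not depend on $\bar X$, since a change of $\bar X$ only shifts the gains and losses by constants. Condition (c) can thus be viewed as a multiplier form of the asymptotic condition on the outcome set used in [12].

## 3. Duality theorems

Fix $\lambda\in\mathbb R^p$ with positive entries. In the following dual problem, $(z(t),\mu(t))$ ranges over the power sums of the form described in Theorem 2.2(ii). The constraints are required for all large $t$.
$$\begin{aligned}\text{(VD)}\qquad&\text{Maximize}&&(v_1,\dots,v_p)\\ &\text{subject to}&&\sum_{i=1}^pz_i(t)(C_i-v_iD_i)+\sum_{j=1}^m\mu_j(t)A_j+t^{-1}I\succeq0,\\ &&&\sum_{j=1}^m\mu_j(t)b_j-\sum_{i=1}^pz_i(t)(\alpha_i-v_i\beta_i)\le t^{-1},\qquad z(t)\ge\lambda.\end{aligned}$$

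**Theorem 3.1.** (Weak duality) *If $(v,z,\mu)$ is feasible for* (VD), *then no $X\in\triangle$ satisfies $q(X)\le v$ and $q(X)\ne v$.*

*Proof.* Take the inner product of the first constraint with $X\in\triangle$ and use the second constraint. This gives
$$\sum_{i=1}^pz_i(t)\,g_i(X)\,(q_i(X)-v_i)\ge-t^{-1}(1+\mathrm{Tr}X).$$
If $q(X)\le v$ and $q(X)\ne v$, the left side is at most the negative constant $\sum_i\lambda_ig_i(X)(q_i(X)-v_i)$. Letting $t\to\infty$ gives a contradiction. □

**Theorem 3.2.** (Strong duality) *A point $\bar X\in\triangle$ is efficient for* (FVP) *if and only if $(q(\bar X),z,\mu)$ is feasible for* (VD) *for some $(z,\mu)$. In that case $(q(\bar X),z,\mu)$ is efficient for* (VD).

*Proof.* For $v=q(\bar X)$ we have $\mathrm{Tr}(G_i\bar X)=-(\alpha_i-v_i\beta_i)$. The constraints of (VD) then coincide with $(\mathrm E_t)$, so the equivalence is Theorem 2.2. By Theorem 3.1, no feasible $v'$ satisfies $v'\ge q(\bar X)$ and $v'\ne q(\bar X)$. □

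The dual problem in [14] uses constant weights. Its strong duality theorem [14, Theorem 3.2] also holds without Assumption (C), at every Borwein properly efficient solution. Indeed, adding the inequalities of Theorem 2.7(ii) over $i$ gives (3). Lemma 1.1 turns (3) into a feasible point of that dual with value $q(\bar X)$, and this point is efficient by the weak duality theorem [14, Theorem 3.1].
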